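# Optimal Robustness in the Three-Parameter Generalized Pareto Model for All Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel and Horbenko derived the optimally robust estimators MBRE, OMSE and RMXE for shape and scale of a generalized Pareto distribution. Their theory needs a known threshold and finite Fisher information, that is, shape $\xi>-1/2$. We remove both conditions. For every real shape we determine the optimal influence functions and attain them by equivariant estimators of all three parameters, with limiting breakdown point $1/2$. The unknown threshold costs nothing: the maximal mean squared error of all three coordinates together equals the optimal value for shape and scale at known threshold.

For $\xi\le-1/2$ we also find the exact asymptotic minimax accuracy, among all estimators, for the upper endpoint. When $-1<\xi<-1/2$ and $1/n\ll\varepsilon\ll n^{-1/2}$, it has order $\varepsilon(n\varepsilon^2)^{-(1+\xi)}$ at contamination rate $\varepsilon$. Not knowing $\varepsilon$ then costs a factor of order $(\log\log n)^{1+\xi}$, whose constant we determine.

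**MSC** 62F10, 62F35, 62G32

## 1 Introduction

This paper is about estimating a generalized Pareto distribution (GPD) from a sample that contains gross errors. The support of a GPD depends on its parameters. The density jumps at the threshold, and for negative shape there is a finite upper endpoint. In the ideal model, observations near these two points can be extremely informative, but a few outliers can imitate them. We determine how much of this information survives contamination.

**Literature:** Our point of departure is Ruckdeschel and Horbenko (2013), cited as [RH]. They apply the shrinking neighborhood theory of Rieder (1994) to the GPD with known threshold. Among asymptotically linear estimators they obtain the minimizers of maximal bias (MBRE) and of maximal mean squared error (OMSE), and the radius maximin estimator (RMXE) of Rieder, Kohl and Ruckdeschel (2008).

That theory assumes $L_2$-differentiability; see also Kohl, Ruckdeschel and Rieder (2010). Proposition 2.1 of [RH] asserts this property for all shapes, but it holds only for $\xi>-1/2$. In the threshold it fails for every shape. Ruckdeschel and Horbenko (2012, §2.1) point out the resulting lack of an optimality theory in the related shifted exponential model. Trimming procedures, such as those of Brazauskas and Kleefeld (2009) and Bhattacharya, Kallitsis and Stoev (2019), are robust but do not solve these minimax problems.

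For non-regular estimation without contamination, see Woodroofe (1972), Hall (1982) and Smith (1985). With contamination, Chen, Gao and Ren (2016) bound the minimax rate below by the maximum of the ideal rate and a modulus of continuity. They attain this bound for total variation loss without knowing the contamination rate, and ask about other losses. The $\rho$-estimators of Baraud, Birgé and Sart (2017) give Hellinger guarantees without smoothness assumptions. Liu and Gao (2019) study the cost of adapting to contamination in nonparametric density estimation.

**Considered estimators:** For the full parameter we use one-step estimators started at a minimum distance estimator. For the endpoint we use weighted sums of order statistics.

**Contribution of this article:** Theorem 3.3 extends the optimality result of [RH] to all three parameters and all real shapes. For $\xi>-1/2$ it attains their risk without using the threshold, even though the error in the threshold is added to the loss. Theorems 3.6 and 3.8 treat the endpoint, which can be estimated faster than $n^{-1/2}$. They give sharp constants among all estimators, for known and unknown contamination rate. In particular, the lower bound of Chen, Gao and Ren can miss the true rate by a power of $n$ in a one-parameter model, and the true rate cannot be attained adaptively.

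**Structure of the paper:** Section 2 fixes the model. Section 3 states the results, and Section 4 defines the estimators. Section 5 concludes. Auxiliary results are in Appendix A and proofs in Appendix B.

## 2 Model Setting

### 2.1 Generalized Pareto Distribution

Let $\vartheta=(\xi,\beta,\mu)\in\Theta=\mathbb R\times(0,\infty)\times\mathbb R$. The law $P_\vartheta$ has distribution function
$$
F_\vartheta(x)=1-\Big(1+\xi\frac{x-\mu}{\beta}\Big)^{-1/\xi},\qquad \mu<x<\omega,
$$
with the exponential limit at $\xi=0$. The endpoint is $\omega=\mu+\beta/|\xi|$ for $\xi<0$ and $\omega=\infty$ otherwise. Put
$$
\vartheta\oplus h=(\xi+h_1,\ \beta e^{h_2},\ \mu+\beta h_3),
$$
and let $\vartheta'\ominus\vartheta$ be the vector $h$ with $\vartheta\oplus h=\vartheta'$. This error is invariant under changes of location and scale. Its first two coordinates are the shape and log-scale errors of [RH].

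Write $u=F_\vartheta(x)$, $v=1-u$ and $t=-\log v$. Unmarked integrals and norms refer to $du$ on $(0,1)$, under which $t$ is standard exponential. With $s_1=\int_0^te^{-\xi y}dy$ and $s_2=\int_0^t(t-y)e^{-\xi y}dy$, differentiation gives
$$
\Gamma_\xi(u):=-\partial_hF_{\vartheta\oplus h}(x)\big|_{h=0}=(vs_2,\ vs_1,\ v^{1+\xi})^\top .
$$
The scores for shape and log-scale are
$$
\Lambda=-\frac{d}{du}(vs_2,\ vs_1)^\top=\big(s_2-s_1,\ (1+\xi)s_1-1\big)^\top .
$$
For $\xi\ne-1$, they are square integrable exactly when $\xi>-1/2$, and integrable exactly when $\xi>-1$. In the latter case $vs_1$ and $vs_2$ vanish at both ends of $(0,1)$, so $\int\Lambda=0$. At $\xi=-1$ the scores are not centered.

The vectors $d_0=(0,\xi,1)^\top$ and $d_1=(\xi,1,0)^\top$ satisfy, for every $\xi$,
$$
\Gamma_\xi^\top d_0=v,\qquad \Gamma_\xi^\top d_1=vt,\qquad \xi\Lambda_1+\Lambda_2=t-1. \tag{2.1}
$$
Moving along $d_0$ corresponds to conditioning on a higher threshold. Moving along $d_1$ keeps the support fixed to first order. We write $e_i$ for the unit vectors.

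### 2.2 Deviations from the Ideal Model

The gross error neighborhood $\mathcal U_n(\vartheta,\varepsilon)$ consists of the laws
$$
\bigotimes_{i=1}^n\{(1-\varepsilon)P_\vartheta+\varepsilon H_i\},
$$
where the $H_i$ are arbitrary distributions on $\mathbb R$. Outliers may lie below the threshold or beyond the endpoint. Shrinking neighborhoods of radius $r$ have $\varepsilon=r/\sqrt n$.

## 3 Robust Statistics

### 3.1 Local Robustness: Influence Functions and ALEs

An estimator $S=(S_n)$ is *asymptotically linear* (an ALE) at $\vartheta$ if, under $P_\vartheta^n$,
$$
\sqrt n\,(S_n\ominus\vartheta)=n^{-1/2}\sum_{i=1}^n\psi(F_\vartheta(X_i))+o_P(1)
$$
for a centered, square integrable influence function (IF) $\psi$. For estimators of shape and scale alone, only two coordinates are meant. We impose no further condition on $\psi$.

With $\vartheta_{n,h}=\vartheta\oplus(h/\sqrt n)$, the maximal asymptotic mean squared error is
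$$
\operatorname{asMSE}_3(S;\vartheta,r)=\sup_{M,c>0}\ \limsup_{n\to\infty}\ \sup_{|h|\le c}\ \sup_{Q\in\mathcal U_n(\vartheta_{n,h},r/\sqrt n)}\mathbb E_Q\min\{M,\ n|S_n\ominus\vartheta_{n,h}|^2\}.
$$
The risk $\operatorname{asMSE}_2$ for known threshold is obtained by requiring $h_3=0$ and dropping the third coordinate from the loss. Thus $\operatorname{asMSE}_2\le\operatorname{asMSE}_3$.

Let $\Psi(\xi)$ be the set of essentially bounded $\psi:(0,1)\to\mathbb R^2$ with $\int\psi=0$ and
$$
\int\psi\Lambda^\top=I_2\quad\text{if }\xi>-1,\qquad\quad \int\psi\,(t-1)=(\xi,1)^\top\quad\text{if }\xi\le-1. \tag{3.1}
$$
By (2.1), the second equation holds in both cases. Put
$$
R(\psi,r)=\|\psi\|_2^2+r^2\|\psi\|_\infty^2,\qquad R^*(\xi,r)=\inf_{\psi\in\Psi(\xi)}R(\psi,r).
$$

**Lemma 3.1.** Every $\psi\in\Psi(\xi)$ satisfies $\|\psi\|_\infty\ge\sqrt{1+\xi^2}/\log2>|d_0|$.

**Proposition 3.2.** For every $\xi\in\mathbb R$, each of the following problems has a unique solution in $\Psi(\xi)$. Below, $Y=A\Lambda-a$ for suitable Lagrange multipliers $A,a$, with $\Lambda$ replaced by $t-1$ if $\xi\le-1$.

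* **OMSE:** minimize $R(\psi,r)$ for a given $r>0$. The solution is $Y\min\{1,b/|Y|\}$, where $r^2b=\int(|Y|-b)_+$.
* **MBRE:** minimize $\|\psi\|_\infty$. The solution is $b_0Y/|Y|$, where $b_0=b_0(\xi)$ is the minimal value.
* **RMXE:** maximize $\inf_{r>0}R^*(\xi,r)/R(\psi,r)$. This infimum equals $\min\{V_0/\|\psi\|_2^2,\ b_0^2/\|\psi\|_\infty^2\}$, where $V_0=(1+\xi)(3+\xi)$ for $\xi>-1/2$ and $V_0=1+\xi^2$ otherwise.

For each solution $\psi_\xi$, the maps $\xi\mapsto\psi_\xi\in L_2$ and $\xi\mapsto\|\psi_\xi\|_\infty$ are continuous on $\mathbb R$. For $\xi\le-1$, $\psi_\xi$ is $(\xi,1)^\top$ times the corresponding optimal IF of the exponential scale model.

For $\xi>-1/2$ these are the influence functions of [RH]. Our main result shows that they remain attainable with unknown threshold, and that (3.1) is the right side condition for the other shapes.

**Theorem 3.3.**

(a) Let $\vartheta\in\Theta$ and $r>0$. Let $S$ be an ALE of shape and scale at $\vartheta$ with IF $\psi$. It may use the true threshold. If $\operatorname{asMSE}_2(S;\vartheta,r)$ is finite, then
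$$
\psi\in\Psi(\xi)\qquad\text{and}\qquad \operatorname{asMSE}_2(S;\vartheta,r)\ge R(\psi,r).
$$

(b) Let $(\psi_\xi)$ be any of the families in Proposition 3.2. There is a location and scale equivariant estimator $S^*$ of $(\xi,\beta,\mu)$ which is an ALE with IF $(\psi_\xi,0)$ at every $\vartheta$, and
$$
\operatorname{asMSE}_3(S^*;\vartheta,r)=R(\psi_\xi,r)\qquad\text{for all }\vartheta\in\Theta,\ r>0 .
$$

In particular, for every real shape and every $r>0$,
$$
\min_{\text{ALEs}}\operatorname{asMSE}_3=\min_{\text{ALEs}}\operatorname{asMSE}_2=R^*(\xi,r).
$$

**Remark 3.4.** An unknown threshold forces an observation at or below it to have influence $-d_0$. This affects a vanishing fraction of the ideal observations, so it adds no variance. By Lemma 3.1 it does not raise the maximal bias either. For example, at $\xi=0.7$, [RH] compute the minimal MSE $14.13$ for $r=0.5$, the minimal sensitivity $3.67$, and the maximin efficiency $68.3\%$. The same values hold for joint estimation of all three parameters.

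### 3.2 Global Robustness: Breakdown Point

The finite sample breakdown point is the largest fraction of observations that can be replaced arbitrarily while the estimate stays in a compact subset of $\Theta$. Its expectation in the ideal model is the EFSBP of Ruckdeschel and Horbenko (2012).

**Proposition 3.5.** The estimators $S^*$ can be chosen as follows. For every $\vartheta$ and $\varepsilon<1/2$ there is a compact $K\subset\Theta$ such that, $P_\vartheta$-almost surely for all large $n$, every replacement of at most $\varepsilon n$ observations leaves $S_n^*$ in $K$.

Location equivariance bounds the breakdown point by $1/2$, so the EFSBP tends to this maximal value at every $\vartheta$. The values reported in [RH] for the starting estimators MedkMAD and Hybr at $\xi=0.7$ lie between $0.31$ and $0.45$.

### 3.3 Efficiency at the Endpoint

Let $\xi\le-1/2$, and put $\gamma=-\xi$ and $\sigma=\omega-\mu$. We use the overshoot and undershoot criterion of Huber (1968) and Rieder (1980). Fix $p\in(0,1/2)$ and let $z=\Phi^{-1}(1-p)$, with $\Phi$ the standard normal distribution function. For an estimator $T$ of $\omega$, let $w_n(T;\xi,\varepsilon)$ be the infimum of all $a\ge0$ such that
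$$
Q(T>\omega+a\sigma)\le p\quad\text{and}\quad Q(T<\omega-a\sigma)\le p
$$
for all $\beta$, $\mu$ and $Q\in\mathcal U_n(\vartheta,\varepsilon)$. For $1/2<\gamma<1$ put $c_\gamma=2\gamma(2\gamma-1)/(1-\gamma)^2$, and define
$$
a_n(\varepsilon,z)=\begin{cases}
z\,\big\{n\log\frac1{n\varepsilon^2}\big\}^{-1/2},&\gamma=\frac12,\\[1ex]
\dfrac\varepsilon2\Big(\dfrac{c_\gamma z^2}{n\varepsilon^2}\Big)^{1-\gamma},&\frac12<\gamma<1,\\[2ex]
\varepsilon^\gamma/2,&\gamma\ge1 .
\end{cases}
$$

**Theorem 3.6 (known contamination rate).** Let $\xi\le-1/2$, $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. If $\xi>-1$, assume also $n\varepsilon_n^2\to0$. Then
$$
\inf_Tw_n(T;\xi,\varepsilon_n)\sim a_n(\varepsilon_n,z),
$$
where the infimum is over all estimators. The lower bound holds even if shape and threshold are known. It is attained by the equivariant estimator (4.4), which uses neither.

**Remark 3.7.** Take $\xi=-3/4$ and $\varepsilon=n^{-3/4}$. The ideal rate and the modulus of continuity in the bound of Chen, Gao and Ren are both $n^{-3/4}$. Total variation guarantees translate into the rate $n^{-1/2}$, and Hellinger guarantees into $\varepsilon^\gamma=n^{-9/16}$. The true rate is $n^{-5/8}$.

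In Proposition 3.2, an unknown radius costs a bounded factor. For the endpoint this is impossible.

**Theorem 3.8 (unknown contamination rate).** Let $-1<\xi<-1/2$ and $1/2<\kappa_2<\kappa_1<1$. Then
$$
\inf_T\ \sup_{n^{-\kappa_1}\le\varepsilon\le n^{-\kappa_2}}\frac{w_n(T;\xi,\varepsilon)}{a_n(\varepsilon,z)}\ \sim\ 2\Big(\frac{\log\log n}{2z^2}\Big)^{1+\xi}.
$$
The lower bound holds even if shape and threshold are known. It is attained by the equivariant estimator (4.5), which depends on none of $\vartheta,\varepsilon,p,\kappa_1,\kappa_2$.

## 4 Estimators

All constructions use the starting estimator $\hat\vartheta=(\hat\xi,\hat\beta,\hat\mu)$ of Section 4.2.

### 4.1 Optimal Estimators

**MBRE, OMSE, RMXE.** Let $\mathcal C$ be the space of smooth maps $[0,1]\to\mathbb R^3$ that are constant near each end. For $\varphi\in\mathcal C$ put $M_\xi(\varphi)=\int\varphi'\,\Gamma_\xi^\top$. In Appendix B we construct, for each integer $l\ge1$, a smooth family $\varphi^{(l)}_\xi\in\mathcal C$ with
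$$
\int\varphi_\xi^{(l)}=0,\quad M_\xi(\varphi_\xi^{(l)})=I_3,\quad \|\varphi_\xi^{(l)}-(\psi_\xi,0)\|_2\le\frac1l,\quad \|\varphi_\xi^{(l)}\|_\infty\le\|\psi_\xi\|_\infty+\frac1l. \tag{4.1}
$$
We set $S_n^*=S_n^{(l_n)}$, where $l_n\to\infty$ sufficiently slowly and
$$
S_n^{(l)}=\hat\vartheta\oplus\frac1n\sum_{i=1}^n\varphi^{(l)}_{\hat\xi}\big(F_{\hat\vartheta}(X_i)\big). \tag{4.2}
$$

**Endpoint, known rate.** Linear combinations of order statistics are classical endpoint estimators; see Csörgő and Mason (1989). Let $X_{(1)}\ge\dots\ge X_{(n)}$, $N=\lfloor n/2\rfloor$, $\hat\gamma=-\hat\xi$ and $\hat\sigma=\hat\beta/\hat\gamma$. Put
$$
W_m=\sum_{i=m}^Ni^{-2\gamma},\qquad \tau_m=n^{-\gamma}\sqrt{2\gamma/W_m},\qquad B_m=(nm)^{-\gamma}/W_m .
$$
A hat on these quantities means that $\hat\gamma$ replaces $\gamma$. Define
$$
\hat\omega_m=\hat W_m^{-1}\sum_{i=m}^Ni^{-2\hat\gamma}\big\{X_{(i)}+\hat\sigma(i/n)^{\hat\gamma}\big\}. \tag{4.3}
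$$
In units of $\sigma$, $\tau_m$ is its asymptotic standard deviation and $B_m$ bounds its bias per outlier.

Let $k=n\varepsilon$, $\bar k=\lceil k+k^{2/3}\rceil$, $\delta_n=(n^{-1/2}+\varepsilon)^{1/2}$ and $\hat m=\lceil k^2/(c_{\hat\gamma}z^2)\rceil$. The estimator is
$$
T_n=\begin{cases}
\hat\omega_{\lceil k^2\rceil},&\hat\gamma\le\frac12+\delta_n,\\
\hat\omega_{\hat m}-\frac12\hat\sigma k\hat B_{\hat m},&\frac12+\delta_n<\hat\gamma<1-\delta_n,\\
X_{(\bar k+1)}+\frac12\hat\sigma\varepsilon^{\hat\gamma},&\text{otherwise}.
\end{cases} \tag{4.4}
$$

**Endpoint, unknown rate.** To first order, outliers can only increase $\hat\omega_m$. We therefore take the smallest of a family of simultaneous upper confidence bounds, a one-sided relative of the method of Lepski (1990). With $\zeta_n=(\frac12\log\log n)^{1/2}$, set
$$
T_n^*=\min_{m\in\mathcal M_n}\big\{\hat\omega_m+(2\zeta_n+2)\hat\sigma\hat\tau_m\big\},\qquad \mathcal M_n=\{\lceil e^{j/\zeta_n}\rceil:j\in\mathbb N\}\cap\Big[\log n,\frac n{\log n}\Big]. \tag{4.5}
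$$
If $\hat\gamma\le0$ or an expression is undefined, both endpoint estimators return $X_{(1)}$.

### 4.2 Starting Estimator

We use the minimum distance principle of Donoho and Liu (1988), with a Kuiper-type distance as in Davies and Kovac (2004). Let $d(P,Q)=\sup_B|P(B)-Q(B)|$, where $B$ ranges over unions of at most two intervals. With $\hat P_n$ the empirical law, choose $\hat\vartheta$ such that
$$
d(P_{\hat\vartheta},\hat P_n)<\inf_{\vartheta'}d(P_{\vartheta'},\hat P_n)+1/n .
$$
For a measurable equivariant choice, standardize the sample by its mean and range, take the first qualifying member of a fixed dense sequence in $\Theta$, and transform back. Constant samples, on which equivariance is impossible, receive an arbitrary value.

### 4.3 Synopsis of the Theoretical Properties

| Shape | Minimal $\operatorname{asMSE}_3$ among ALEs | Endpoint rate for $1/n\ll\varepsilon\ll n^{-1/2}$ |
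|---|---|---|
| $\xi>-1/2$ | the known-threshold value of [RH] | not treated |
| $\xi=-1/2$ | same equations, with $\Lambda\in L_1\setminus L_2$ | $\{n\log(1/(n\varepsilon^2))\}^{-1/2}$ |
| $-1<\xi<-1/2$ | same equations, with $\Lambda\in L_1\setminus L_2$ | $\varepsilon(n\varepsilon^2)^{-(1+\xi)}$ |
| $\xi\le-1$ | $1+\xi^2$ times the exponential scale value | $\varepsilon^{-\xi}$ |

## 5 Conclusion

Optimally robust estimation in the GPD needs neither a known threshold nor finite Fisher information. For the endpoint at $-1<\xi<-1/2$, sampling error and contamination interact in the rate, and the cost of an unknown contamination rate is unbounded.

As in [RH], the optimality in Theorem 3.3 is within the class of ALEs. The endpoint theorems have no such restriction. All results are asymptotic, and the sequence $l_n$ comes from a diagonal argument; we have not studied its tuning at finite sample sizes.

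## Appendix A. Auxiliary Results on the Estimators

**Lemma A.1.** Let $\psi\in\Psi(\xi)$ and $\delta>0$. There are a centered $\varphi\in\mathcal C$ and an open interval around $\xi$ such that, for $\xi'$ in this interval, $\varphi_{\xi'}=M_{\xi'}(\varphi)^{-1}\varphi$ is defined and
$$
\|\varphi_{\xi'}-(\psi,0)\|_2<\delta,\qquad \|\varphi_{\xi'}\|_\infty<\|\psi\|_\infty+\delta .
$$
The first two coordinates of $\varphi_{\xi'}$ form an element of $\Psi(\xi')$.

**Lemma A.2.** (i) If $\vartheta_j$ leaves every compact subset of $\Theta$, then $d(P_{\vartheta_j},P_\vartheta)\to1$.

(ii) If $\varepsilon_n\to0$, then $\hat\vartheta\ominus\vartheta=O_P(n^{-1/2}+\varepsilon_n)$, uniformly over $\mathcal U_n(\vartheta,\varepsilon_n)$ and over $\vartheta$ with $\xi$ in a bounded set.

**Lemma A.3.** Let $1/2\le\gamma<1$, $\sigma=1$, $k=n\varepsilon\to\infty$ and $n\varepsilon^2\to0$. Take any sequence of laws in $\mathcal U_n(\vartheta,\varepsilon)$. On a suitable probability space there are independent standard exponentials $E_j$ and variables $Z_m=\sum_jc_{m,j}(1-E_j)$, with deterministic $c_{m,j}\ge0$, such that the following hold.

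(i) If $m\to\infty$ and $m/n\to0$, then $\max_jc_{m,j}=O(m^{-1/2})$ and $\operatorname{Var}Z_m\to1$. Hence $Z_m\Rightarrow N(0,1)$. For $\gamma>1/2$,
$$
\operatorname{Var}Z_m=1+O\big(m^{-1}+(m/n)^{\gamma-1/2}\big).
$$

(ii) If in addition $k/m\to0$, and $m'$ is a random index with $m'/m\to1$ in probability, then
$$
\tau_m\{Z_m+o_P(1)\}\le\hat\omega_{m'}-\omega\le\tau_m\{Z_m+o_P(1)\}+\{1+o_P(1)\}kB_m .
$$

(iii) Uniformly in $m\in\mathcal M_n$, we have $\hat\omega_m-\omega\ge\tau_m\{Z_m+o_P(1)\}$.

The last lemma uses the clipped likelihood ratios of Huber (1965). Let $P_h$ be the GPD with shape $-\gamma$, threshold $0$ and endpoint $1-h$.

**Lemma A.4.** Let $1/2\le\gamma<1$ and $0<h<v_0^\gamma<1$. Put $\phi(x)=1/\max\{1-x,v_0^\gamma\}$. Let $Q$ have $P_0$-density $1+q$ proportional to $(1-h\phi)^{1/\gamma-1}$. Then
$$
Q\ge(1-\pi)P_h,\qquad \pi=(1-h)^{-1/\gamma}\,h\,v_0^{1-\gamma}.
$$
If $v_0\to0$ and $hv_0^{-\gamma}\to0$, then $|q|\le Ch\phi$, so that $\|q\|_\infty\to0$, and
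$$
\mathbb E_{P_0}q^2\sim\begin{cases}h^2\log(1/v_0),&\gamma=1/2,\\ 4h^2v_0^{1-2\gamma}/c_\gamma,&\gamma>1/2.\end{cases}
$$

## Appendix B. Proofs

### Proofs for the full parameter

**Proof of Lemma 3.1.** Since $\psi$ is centered, $(\xi,1)^\top=\int\psi\,(t-\log2)$. Now use $\int|t-\log2|=\log2<1$. ∎

**Proof of Lemma A.1.** Put $b=\|\psi\|_\infty$. Redefine $(\psi,0)$ as $-d_0$ for $u\le2/j$ and as $e_2$ for $u\ge1-2/j$. Convolve with a smooth probability density supported in $[-1/j,1/j]$. This gives $\varphi_j\in\mathcal C$ with
$$
\varphi_j(0)=-d_0,\qquad\varphi_j(1)=e_2,\qquad\varphi_j\to(\psi,0)\text{ in }L_2 .
$$
Lemma 3.1 gives $\|\varphi_j\|_\infty\le b$. In particular, integrals of $\varphi_j$ against any integrable function converge. By (2.1) and integration by parts,
$$
M_\xi(\varphi_j)d_0=\int\varphi_j-\varphi_j(0)\to d_0,\qquad M_\xi(\varphi_j)d_1=\int\varphi_j\,(t-1)\to d_1. \tag{B.1}
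$$
We arrange $M_\xi(\varphi_j)\to I_3$ in three cases.

* If $\xi>-1$, then $M_\xi(\varphi_j)e_i=\int\varphi_j\Lambda_i\to e_i$ for $i=1,2$. The vectors $e_1,e_2,d_0$ form a basis.
* If $\xi=-1$, then $M_\xi(\varphi_j)e_3=\varphi_j(1)-\varphi_j(0)=e_2+d_0=e_3$. The vectors $d_0,d_1,e_3$ form a basis whenever $\xi\neq0$.
* If $\xi<-1$, let $\chi$ be a smooth scalar function of $u$ that increases from $0$ to $1$ within $[1-2\eta,1-\eta]$. Then $\int\chi'v^{1+\xi}\ge(2\eta)^{1+\xi}\to\infty$ as $\eta\to0$. For small enough $\eta=\eta_j$ there is therefore a vector $c_j$ with $|c_j|\le1/j$ and $M_\xi(\varphi_j+c_j\chi)e_3=e_3$. Replace $\varphi_j$ by $\varphi_j+c_j\chi$. This changes it uniformly by at most $1/j$ and preserves (B.1).

Take $\varphi=\varphi_j-\int\varphi_j$ with $j$ large. The two inequalities hold at $\xi'=\xi$, and nearby because $M_{\xi'}(\varphi)$ is smooth in $\xi'$. This final centering and standardization is the device used in the interpolation algorithm of [RH]. The last assertion follows from $M_{\xi'}(\varphi_{\xi'})=I_3$ by the same integrations by parts. ∎

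**Proof of Proposition 3.2.** *Existence.* The functions defining the constraints are linearly independent in $L_1$. Hence the constraints can be met in $L_\infty$ for arbitrary right-hand sides. The set $\Psi(\xi)$ is convex and weak\* closed, and both norms are weak\* lower semicontinuous. Weak\* compactness of bounded sets gives solutions for OMSE and MBRE.

*Form of the solutions.* We follow the Lagrange argument of Rieder (1994, §5.5), which here needs only integrable scores. The minimal value is a finite convex function of the right-hand sides, so it has a subgradient. Thus there is a $Y$ of the stated form such that every OMSE solution minimizes
$$
\int(|\psi|^2-2Y^\top\psi)+r^2\|\psi\|_\infty^2
$$
over all of $L_\infty$. For a fixed bound $b$, pointwise minimization gives $Y\min\{1,b/|Y|\}$. Differentiation in $b$ gives the stated equation. Uniqueness follows from strict convexity.

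Likewise, for one fixed $Y$, every MBRE solution minimizes $\|\psi\|_\infty-\int Y^\top\psi$. Homogeneity gives $\int|Y|\le1$ and $\int Y^\top\psi=b_0>0$. Hence $Y$ is not identically zero. Being analytic, it is nonzero almost everywhere, and so $\psi=b_0Y/|Y|$.

*RMXE.* A function in $L_2$ that is orthogonal to all differences of elements of $\Psi(\xi)$ is a linear combination of the constraint functions. The $L_2$-closure of $\Psi(\xi)$ is therefore defined by the square integrable combinations. For $\xi\le-1/2$ these are spanned by $1$ and $t-1$, so $\inf_{\Psi(\xi)}\|\psi\|_2^2=1+\xi^2$. For $\xi>-1/2$ the infimum is the trace of the inverse Fisher information, $(1+\xi)(3+\xi)$. In both cases it equals $V_0$, which is continuous in $\xi$.

We have $R^*\ge V_0+r^2b_0^2$, with ratio tending to one as $r\to0$ and as $r\to\infty$. This gives the stated expression, as in Ruckdeschel and Rieder (2004). So we must minimize
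$$
\max\{\|\psi\|_2^2/V_0,\ \|\psi\|_\infty^2/b_0^2\},
$$
and a minimizer exists as before. At a minimizer the two ratios agree. Otherwise the larger exceeds one, and a small step towards an element with a smaller value of that norm lowers the maximum. The midpoint of two distinct minimizers would be a minimizer with a strictly smaller first ratio. This proves uniqueness.

*Continuity.* Let $\xi_j\to\xi$. Treat MBRE first, so that $b_0$ is known to be continuous when treating RMXE. By Lemma A.1, the upper limit of the minimal values at $\xi_j$ is at most the minimal value at $\xi$. In particular, $(\psi_{\xi_j})$ is bounded in $L_\infty$.

Every weak\* limit point lies in $\Psi(\xi)$. For $\xi>-1$ this follows from $L_1$-continuity of the scores. For $\xi\le-1$ it follows because the second equation in (3.1) holds at every $\xi_j$. By lower semicontinuity and uniqueness, the limit is $\psi_\xi$ and the minimal values converge.

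Both norms then converge. For OMSE, each is lower semicontinuous and the weighted sum of their squares converges. For MBRE both equal $b_0$. For RMXE both ratios equal the minimal value. Weak convergence and convergence of norms give convergence in $L_2$.

Finally, for $\xi\le-1$, orthogonal projection onto $\mathbb R(\xi,1)^\top$ preserves the constraints and increases neither norm. This reduces each problem to the exponential scale problem. ∎

**Proof of Lemma A.2.** (i) It suffices to find, along a further subsequence of any subsequence, points $x_j$ such that
$$
P_{\vartheta_j}\big([-M,M]\setminus(x_j-\eta,x_j+\eta)\big)\to0\qquad\text{for all }M,\eta>0 .
$$
Indeed, for large $M$ and small $\eta$ these sets have $P_\vartheta$-probability near one, uniformly in $x_j$.

If $|\xi_j|\to\infty$, take $x_j=\mu_j-\beta_j/\xi_j$. The density of $P_{\vartheta_j}$ is at most $1/(|\xi_j||x-x_j|)$, which suffices. If $\xi_j$ converges, the standardized distribution functions converge uniformly to a continuous limit. When $\beta_j\to0$, take $x_j=\mu_j$. When $\beta_j\to\infty$, or when $\beta_j$ has a positive finite limit and $|\mu_j|\to\infty$, the mass of $[-M,M]$ tends to zero.

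(ii) The triangle inequality gives
$$
d(P_{\hat\vartheta},P_\vartheta)\le2d(\hat P_n,P_\vartheta)+1/n. \tag{B.2}
$$
The sample can be coupled with an ideal sample so that they differ in at most a $\operatorname{Bin}(n,\varepsilon_n)$ number of places. Since $d$ is at most four times the Kolmogorov distance, (B.2) is $O_P(n^{-1/2}+\varepsilon_n)$.

By equivariance let $\beta=1$ and $\mu=0$. The density is bounded below near the quantiles $x_1,x_2,x_3$ of levels $1/2,3/4,7/8$, uniformly for bounded $\xi$. So the corresponding quantiles of $P_{\hat\vartheta}$ have errors of the same order. The parameter is a smooth function of these quantiles, as in Pickands (1975):
$$
2^\xi=\frac{x_3-x_2}{x_2-x_1},\qquad\beta=\frac{\xi(x_2-x_1)}{2^\xi(2^\xi-1)},\qquad\mu=x_1-\beta\,\frac{2^\xi-1}\xi ,
$$
with removable singularities at $\xi=0$. ∎

**Proof of Theorem 3.3(a).** Suppose laws $Q_n$ satisfy
$$
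\sqrt n\,\big(\sqrt{dQ_n}-\sqrt{dP_\vartheta}\big)\to\tfrac12\,q(F_\vartheta)\sqrt{dP_\vartheta}\quad\text{in }L_2,
$$
and $Q_n^n\in\mathcal U_n(\vartheta_{n,(h_n,0)},r/\sqrt n)$ with $h_n\to h\in\mathbb R^2$. By Le Cam's third lemma (van der Vaart 1998, Chapters 6 and 7), the standardized error is asymptotically normal with mean $\int\psi q-h$ and covariance $\int\psi\psi^\top$. Hence
$$
\operatorname{asMSE}_2\ge\|\psi\|_2^2+\Big|\int\psi q-h\Big|^2. \tag{B.3}
$$
First take $h=0$ and contaminate with $P_\vartheta$ conditioned on $\{F_\vartheta\in B\}$. Then $q=r(1_B/|B|-1)$. The supremum over sets $B$ of positive measure gives $\operatorname{asMSE}_2\ge R(\psi,r)$. In particular, $\psi$ is bounded. It remains to prove (3.1).

If $\xi>-1/2$, the model with known threshold is $L_2$-differentiable. Take $Q_n=P_{\vartheta_{n,(h,0)}}$, so that $q=\Lambda^\top h$. Since (B.3) is bounded in $h$, we get $\int\psi\Lambda^\top=I_2$.

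If $\xi\le-1/2$, use the parameters $(\xi e^{c/\sqrt n},\beta e^{c/\sqrt n},\mu)$. Under them $t$ is exponential with mean $e^{c/\sqrt n}$. Thus $q=c(t-1)$ and $h=c(\xi,1)^\top$. Letting $c\to\infty$ gives $\int\psi\,(t-1)=(\xi,1)^\top$.

For $-1<\xi\le-1/2$ we need a second direction. Take $h=(0,-c)^\top$ with $c>0$. The smaller scale shrinks the support. The likelihood ratio $\ell_n=dP_{\vartheta_{n,(h,0)}}/dP_\vartheta$ satisfies $\ell_n\le e^{c/\sqrt n}$, and $\sqrt n(\ell_n-1)\to-c\Lambda_2$ pointwise.

Let $Q_n$ have $P_\vartheta$-density proportional to $\max\{\ell_n,1-L/\sqrt n\}$. By bounded convergence, the normalizing constant is $1+(\nu_L+o(1))/\sqrt n$, where $\nu_L=\int\max\{-c\Lambda_2,-L\}$. The tangent is
$$
q=\max\{-c\Lambda_2,-L\}-\nu_L .
$$
Since $\Lambda_2$ is integrable and centered, $\nu_L\to0$ as $L\to\infty$. Once $\nu_L<r$, we have $Q_n\ge(1-r/\sqrt n)P_{\vartheta_{n,(h,0)}}$ for large $n$, so (B.3) applies. Let $L\to\infty$ and then $c\to\infty$. This gives $\int\psi\Lambda_2=(0,1)^\top$. As $\xi\neq0$, the two directions together prove (3.1). ∎

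**Proof of Theorem 3.3(b).** Fix $l$. Apply Lemma A.1 at each shape with $\delta=1/(2l)$. Shrink the intervals using the continuity in Proposition 3.2, so that (4.1) holds on each of them. Glue the local families with a smooth, locally finite partition of unity in $\xi$. The conditions (4.1) are preserved under convex combinations, so we obtain $\varphi_\xi=\varphi_\xi^{(l)}$ for all real $\xi$.

By equivariance let $\vartheta=(\xi,1,0)$. Put $g_h(x)=\varphi_{\xi+h_1}(F_{\vartheta\oplus h}(x))$. For bounded shapes, the derivatives $\varphi_\xi'$ are supported in a common compact subset of $(0,1)$. Hence $g_h(x)$ is smooth in $h$, with first and second derivatives bounded uniformly in $x\in\mathbb R$, $|h|\le1$ and $|\xi|\le l$. Its derivative at zero satisfies
$$
\mathbb E_\vartheta\dot g_0=\Big(\partial_\xi\int\varphi_\xi\Big)e_1^\top-M_\xi(\varphi_\xi)=-I_3 .
$$

The following estimates are uniform over $|\xi|\le l$ and $\mathcal U_n(\vartheta,l/\sqrt n)$. Lemma A.2 gives $\hat h=\hat\vartheta\ominus\vartheta=O_P(n^{-1/2})$. Boundedness gives $\hat P_n\dot g_0=-I_3+O_P(n^{-1/2})$. By Taylor's formula, $\hat P_ng_{\hat h}=\hat P_ng_0-\hat h+O_P(1/n)$. Therefore
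$$
\sqrt n\,(S_n^{(l)}\ominus\vartheta)=n^{-1/2}\sum_{i=1}^n\varphi_\xi^{(l)}(F_\vartheta(X_i))+O_P(n^{-1/2}). \tag{B.4}
$$
Choose strictly increasing integers $n_l$ such that, for $n\ge n_l$, the remainder exceeds $1/l$ with probability at most $1/l$, with the same uniformity. Put $l_n=\max\{l:n_l\le n\}$, and $l_n=1$ for $n<n_1$.

By (4.1) and (B.4), $S_n^*$ is an ALE with IF $(\psi_\xi,0)$. Under any law in $\mathcal U_n(\vartheta,r/\sqrt n)$, the leading term of (B.4) has second moment at most
$$
\|\varphi_\xi^{(l)}\|_2^2+(r^2+r/\sqrt n)\,\|\varphi_\xi^{(l)}\|_\infty^2 .
$$
Apply this at $\vartheta_{n,h}$ with $l=l_n$. The truncated loss is bounded and Lipschitz, and both norms of $\psi_\xi$ are continuous in $\xi$. Thus $\operatorname{asMSE}_3\le R(\psi_\xi,r)$. Part (a) gives the reverse inequality. ∎

**Proof of Proposition 3.5.** By (B.2) and the Glivenko–Cantelli theorem, almost surely $d(P_{\hat\vartheta},P_\vartheta)\le2\varepsilon+o(1)$, uniformly over the replacements. Since $2\varepsilon<1$, Lemma A.2(i) confines $\hat\vartheta$ to a fixed compact set. The correction in (4.2) has norm at most $\|\psi_{\hat\xi}\|_\infty+1$, which is bounded on that set. ∎

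### Proofs for the endpoint

**Proof of Lemma A.3.** For $m\to\infty$ and $m/n\to0$, comparison with integrals gives
$$
W_m\sim\log\frac nm\quad(\gamma=\tfrac12),\qquad W_m=\frac{m^{1-2\gamma}}{2\gamma-1}\Big\{1+O\Big(\frac1m+\Big(\frac mn\Big)^{2\gamma-1}\Big)\Big\}\quad(\gamma>\tfrac12). \tag{B.5}
$$
In both cases $m^{1-2\gamma}/W_m\to2\gamma-1$ and $n^{1-2\gamma}/W_m\to0$.

*Representation.* Let $K\sim\operatorname{Bin}(n,\varepsilon)$ be the number of outliers. We work on the event $K\le\bar k$, whose probability tends to one. Put $G_i=E_1+\dots+E_i$, with the $E_j$ independent of $K$. The decreasing order statistics of the clean observations can be represented as
$$
X^c_{(i)}=\omega-n^{-\gamma}\lambda G_i^\gamma,\qquad\lambda=(n/G_{n-K+1})^\gamma=1+O_P(n^{-1/2}).
$$
For $i\le N$ we have $X_{(i)}\ge X_{(i)}^c$. If also $i>\bar k$, then $X_{(i)}\le X^c_{(i-\bar k)}$. Define
$$
\sqrt{2\gamma W_m}\,Z_m=\gamma\sum_{i=m}^Ni^{-\gamma-1}(i-G_i),\qquad A_m=\sum_{i=m}^Ni^{-\gamma-1}|G_i-i| .
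$$

*Part (i).* For $j\le N$, the coefficient of $1-E_j$ in the first expression is
$$
(m\vee j)^{-\gamma}\{1+O(1/m)\}+O(n^{-\gamma}).
$$
Moreover $\sum_{j\le N}(m\vee j)^{-2\gamma}=W_m+(m-1)m^{-2\gamma}$, and the terms $O(n^{-\gamma})$ have Euclidean norm $O(n^{1/2-\gamma})$. Now (B.5) and Lindeberg's theorem prove (i).

*Expansion.* By Lemma A.2, uniformly in $1\le i\le N$,
$$
i^{-2\hat\gamma}=i^{-2\gamma}\{1+O_P(n^{-1/2}\log n)\},\qquad n^\gamma\hat\sigma(i/n)^{\hat\gamma}=\lambda i^\gamma+O_P(n^{-1/2})\,i^\gamma\log(n/i).
$$
We also use $\sum_{i\le N}i^{-\gamma}\log(n/i)=O(n^{1-\gamma})$ and, for $x\ge0$,
$$
|x^\gamma-1|\le|x-1|,\qquad 0\le1+\gamma(x-1)-x^\gamma\le(x-1)^2 .
$$
The last inequality follows from $x^\gamma\ge x/\{\gamma+(1-\gamma)x\}$. Substitution in (4.3) gives, with $O_P$ factors uniform in $m$,
$$
n^\gamma\hat W_m(\hat\omega_m-\omega)=\sqrt{2\gamma W_m}\,Z_m+\rho_m+D_m+O_P(n^{-1/2}\log n)A_m+O_P(n^{1/2-\gamma}), \tag{B.6}
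$$
where
$$
0\le\rho_m\le\bar\rho_m:=\sum_{i=m}^Ni^{-\gamma-2}(G_i-i)^2,\qquad D_m=n^\gamma\sum_{i=m}^Ni^{-2\hat\gamma}(X_{(i)}-X^c_{(i)})\ge0 .
$$
The first term on the right of (B.6) is at most $A_m$ in absolute value. So we may replace $\hat W_m$ by $W_m$, at the price of a factor $1+o_P(1)$ on $\rho_m+D_m$. Since $\operatorname{Var}G_i=i$, for $m\ge2$ we have
$$
\mathbb EA_m\le\sum_{i=m}^Ni^{-\gamma-1/2}\le\sqrt{W_m\log n},\qquad\mathbb E\bar\rho_m=O(m^{-\gamma}).
$$

*Part (iii).* Since $|\mathcal M_n|\le\log^2n$ for large $n$, Markov's inequality gives $\max_{\mathcal M_n}A_m/\sqrt{W_m}=O_P(\log^{5/2}n)$. The last two terms in (B.6) are therefore $o_P(\sqrt{W_m})$ uniformly on $\mathcal M_n$. Dropping $\rho_m+D_m\ge0$ proves (iii).

*Part (ii).* The terms $\rho_m$ and the last two terms in (B.6) are $o_P(\sqrt{W_m})$. As $k/m\to0$, the strong law gives $G_{i-\bar k}/i\to1$ uniformly in $i\ge m$. By concavity of $x^\gamma$,
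$$
D_m\le\{1+o_P(1)\}\,\gamma\sum_{i=m}^Ni^{-\gamma-1}(G_i-G_{i-\bar k})=\{1+o_P(1)\}\,km^{-\gamma}.
$$
The equality uses $\mathbb E|G_i-G_{i-\bar k}-\bar k|\le\bar k^{1/2}=o(k)$. This proves (ii) for $m'=m$.

For random $m'$, choose deterministic $m^-\le m\le m^+$ with $m^\pm\sim m$ that enclose $m'$ with probability tending to one. Then $W_{m^\pm}\sim W_m$. The quantities $\bar\rho$, $D$ and $A$ at $m'$ are bounded by their values at $m^-$. The first term on the right of (B.6) changes by at most $A_{m^-}-A_{m^+}$. This has expectation $o(m^{1/2-\gamma})=o(\sqrt{W_m})$. ∎

**Proof of Lemma A.4.** Put $\alpha=1/\gamma$, $y=1-x$ and $y_0=v_0^\gamma$. Under $P_0$, $y$ has density $\alpha y^{\alpha-1}$ on $(0,1)$, and
$$
dP_h/dP_0=(1-h)^{-\alpha}(1-h/y)^{\alpha-1}\,1\{y>h\}. \tag{B.7}
$$
This increases in $y$, so it is bounded by $(1-h)^{-\alpha}(1-h\phi)^{\alpha-1}$. The $P_0$-integral of this bound exceeds one by
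$$
(1-h)^{-\alpha}\{y_0(y_0-h)^{\alpha-1}-(y_0-h)^\alpha\}=(1-h)^{-\alpha}h(y_0-h)^{\alpha-1}\le\pi .
$$
Hence $Q\ge P_h/(1+\pi)\ge(1-\pi)P_h$.

Under $P_0$, $\phi=(v\vee v_0)^{-\gamma}$ with $v$ uniform. So $\phi\ge1$ and $\mathbb E\phi\le1/(1-\gamma)$. Since $h\phi\to0$ uniformly,
$$
q=-(\alpha-1)h\big[\phi\,\{1+o(1)\}+O(1)\big]
$$
uniformly. Finally, $\mathbb E\phi^2=v_0^{1-2\gamma}+\int_{v_0}^1v^{-2\gamma}dv$ tends to infinity. It is equivalent to $\log(1/v_0)$ for $\gamma=1/2$, and to $2\gamma v_0^{1-2\gamma}/(2\gamma-1)$ otherwise. The identity $(\alpha-1)^2\,2\gamma/(2\gamma-1)=4/c_\gamma$ completes the proof. ∎

**Proof of Theorem 3.6.** *Upper bound.* By equivariance let $\sigma=1$. It suffices to consider an arbitrary sequence of laws in the neighborhoods. By Lemma A.2, with probability tending to one, (4.4) selects its first, second or third line according as $\gamma=1/2$, $1/2<\gamma<1$ or $\gamma\ge1$.

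If $\gamma=1/2$, take $m=\lceil k^2\rceil$. By (B.5), $z\tau_m\sim a_n$ and $kB_m=o(\tau_m)$. Lemma A.3 gives $(T_n-\omega)/\tau_m\Rightarrow N(0,1)$, which proves the bound.

If $1/2<\gamma<1$, then (B.5) shows that any $m\sim k^2/(c_\gamma\zeta^2)$ with $m\to\infty$ and $m/n\to0$ satisfies
$$
\zeta\tau_m\sim2(1-\gamma)\,a_n(\varepsilon,\zeta),\qquad\tfrac12kB_m\sim(2\gamma-1)\,a_n(\varepsilon,\zeta). \tag{B.8}
$$
Take $\zeta=z$. Both $\hat m/m$ and $\hat\sigma\hat B_{\hat m}/B_m$ tend to one in probability. By Lemma A.3,
$$
|T_n-\omega-\tau_mZ_m|\le\tfrac12kB_m+o_P(\tau_m).
$$
Hence $w_n\le(1+o(1))(z\tau_m+\frac12kB_m)\sim a_n$.

If $\gamma\ge1$, then on the event of at most $\bar k$ outliers,
$$
\omega\ge X_{(\bar k+1)}\ge X^c_{(\bar k+1)}=\omega-\{1+o_P(1)\}\varepsilon^\gamma .
$$
Also $\hat\sigma\varepsilon^{\hat\gamma}=\{1+o_P(1)\}\varepsilon^\gamma$, because $(n^{-1/2}+\varepsilon)\log(1/\varepsilon)\to0$. Thus $|T_n-\omega|\le\{1+o_P(1)\}\varepsilon^\gamma/2$.

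*Lower bound.* Suppose $Q,Q'$ are sample laws in the neighborhoods of $P_0,P_h$ respectively. If $w_n(T;\xi,\varepsilon)<h/2$, the event $A=\{T\ge1-h/2\}$ satisfies
$$
Q(A^c)+Q'(A)\le2p. \tag{B.9}
$$

For $\gamma\ge1$, take $h=\varepsilon^\gamma$. Formula (B.7) remains valid and is at least one on $\{y>h\}$. The pointwise maximum of the two densities therefore has integral $1+P_0(y<h)=1+\varepsilon$. Its normalization lies in both neighborhoods. So we can take $Q=Q'$, and (B.9) is impossible.

For $\gamma<1$, fix $\eta\in(0,1)$ and put $h=2\eta a_n$. Apply Lemma A.4 with $v_0=n\varepsilon^2$ if $\gamma=1/2$, and with $v_0=n\varepsilon^2/(c_\gamma z^2)$ otherwise. Then $v_0\to0$ and $hv_0^{-\gamma}=O(1/k)$. We have $\pi=o(\varepsilon)$ in the first case and $\pi\sim\eta\varepsilon$ in the second. So we may take $Q=P_0^n$ and $Q'=\{(1+q)P_0\}^n$.

In both cases $n\mathbb Eq^2\to4\eta^2z^2$ and $\|q\|_\infty\to0$. Under $Q$, the log likelihood ratio therefore converges to $N(-2\eta^2z^2,4\eta^2z^2)$. The smallest sum of testing errors tends to $2\Phi(-\eta z)>2p$, contradicting (B.9). Hence $w_n\ge\eta a_n$ for all $T$ and large $n$. Let $\eta\uparrow1$. ∎

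**Proof of Theorem 3.8.** The right-hand side of the assertion equals $2a_n(\varepsilon,\zeta_n)/a_n(\varepsilon,z)$ for every $\varepsilon$.

*Upper bound.* Let $\sigma=1$, and take any sequence of rates in the given range and of laws in the corresponding neighborhoods. Bernstein's inequality for exponential variables states that
$$
P(Z_m<-x)\le\exp\Big\{-\frac{x^2}{2(\operatorname{Var}Z_m+x\max_jc_{m,j})}\Big\}.
$$
For $x=2\zeta_n+1$, Lemma A.3(i) shows that the denominator is $2+o(\zeta_n^{-2})$ uniformly on $\mathcal M_n$. Since $|\mathcal M_n|=O(\zeta_n\log n)$ and $e^{2\zeta_n^2}=\log n$,
$$
P\Big(\min_{\mathcal M_n}Z_m<-2\zeta_n-1\Big)=O(\zeta_ne^{-2\zeta_n})\to0 .
$$
Also $\hat\sigma\hat\tau_m/\tau_m=1+O_P(n^{-1/2}\log n)$ uniformly. By Lemma A.3(iii), $T_n^*\ge\omega$ with probability tending to one.

The grid contains an index $m\sim k^2/(c_\gamma\zeta_n^2)$, and this index satisfies $k/m\to0$. By Lemma A.3(ii) and (B.8),
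$$
T_n^*-\omega\le\{2\zeta_n+O_P(1)\}\tau_m+\{1+o_P(1)\}kB_m=\{2+o_P(1)\}\,a_n(\varepsilon,\zeta_n).
$$

*Lower bound.* We mix over many nearly orthogonal alternatives. This is the mechanism behind the iterated logarithms in Spokoiny (1996) and Carpentier and Kim (2015). Fix $\eta\in(0,1)$ and let $J=\lfloor(\kappa_1-\kappa_2)\log n/\log\log n\rfloor$. For $0\le j\le J$ put
$$
\varepsilon_j=n^{-\kappa_1}(\log n)^j,\qquad v_j=\frac{n\varepsilon_j^2}{c_\gamma\zeta_n^2},\qquad h_j=2\eta\,a_n(\varepsilon_j,\zeta_n)=\eta\varepsilon_jv_j^{\gamma-1}.
$$
Uniformly in $j$, we have $v_j\to0$ and $h_jv_j^{-\gamma}=\eta c_\gamma\zeta_n^2/(n\varepsilon_j)\to0$. For large $n$, Lemma A.4 gives laws $Q_j=(1+q_j)P_0\ge(1-\varepsilon_j)P_{h_j}$ with
$$
\max_j\|q_j\|_\infty\to0,\qquad n\mathbb E_{P_0}q_j^2\sim4\eta^2\zeta_n^2\sim2\eta^2\log J\quad\text{uniformly in }j .
$$
For $i<j$ we have $h_i/h_j\le(\log n)^{1-2\gamma}$. Hence, uniformly in such pairs,
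$$
n|\mathbb E_{P_0}q_iq_j|\le Cnh_ih_j\int_0^1v^{-\gamma}(v\vee v_j)^{-\gamma}dv\le C'nh_ih_jv_j^{1-2\gamma}=O(\zeta_n^2h_i/h_j)\to0. \tag{B.10}
$$

Let $L_j=dQ_j^n/dP_0^n$. Under $Q_j^n$, $\log L_j$ has mean $(\eta^2+o(1))\log J$ and variance $O(\log J)$. Since $\eta>\eta^2$, Chebyshev's inequality gives $Q_j^n(L_j\le J^\eta)\to1$ uniformly. Therefore
$$
\bar L=\frac1J\sum_{j=1}^JL_j\,1\{L_j\le J^\eta\}
$$
has expectation tending to one under $P_0^n$. By (B.10),
$$
\mathbb E_{P_0^n}\bar L^2\le J^{\eta-1}+\max_{i\ne j}(1+\mathbb E_{P_0}q_iq_j)^n=1+o(1).
$$
So $\bar L\to1$ in $L_2(P_0^n)$.

Suppose that along a subsequence some estimator satisfies $w_n(T;\xi,\varepsilon_j)<\eta h_j$ for all $0\le j\le J$. Put $A=\{T\ge1-\eta h_0\}$. The case $j=0$ gives $P_0^n(A)\ge1-p$. For $j\ge1$ and large $n$ we have $1-h_j+\eta h_j<1-\eta h_0$, so $Q_j^n(A)\le p$. Then
$$
p\ge\frac1J\sum_{j=1}^JQ_j^n(A)\ge\mathbb E_{P_0^n}(\bar L\,1_A)\ge1-p-o(1),
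$$
which contradicts $p<1/2$. Thus, for large $n$, every estimator has $w_n(T;\xi,\varepsilon_j)\ge2\eta^2a_n(\varepsilon_j,\zeta_n)$ for some $j$. Let $\eta\uparrow1$. ∎

## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* 207.

Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electron. J. Stat.* 13.

Brazauskas, V. and Kleefeld, A. (2009). Robust and efficient fitting of the generalized Pareto distribution with actuarial applications in view. *Insurance Math. Econom.* 45.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.* 10. arXiv:1511.04144.

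Csörgő, S. and Mason, D. M. (1989). Simple estimators of the endpoint of a distribution. In *Extreme Value Theory*, Lecture Notes in Statistics 51. Springer.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* 32.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* 10.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10.

Kohl, M., Ruckdeschel, P. and Rieder, H. (2010). Infinitesimally robust estimation in general smoothly parametrized models. *Stat. Methods Appl.* 19. arXiv:0901.3531.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

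Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* 13. arXiv:1712.07801.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3.

Rieder, H. (1980). Estimates derived from robust tests. *Ann. Statist.* 8.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Rieder, H., Kohl, M. and Ruckdeschel, P. (2008). The cost of not knowing the radius. *Stat. Methods Appl.* 17.

Ruckdeschel, P. and Horbenko, N. (2012). Yet another breakdown point notion: EFSBP. *Metrika* 75. arXiv:1005.1480.

[RH] Ruckdeschel, P. and Horbenko, N. (2013). Optimally robust estimators in generalized Pareto models. *Statistics* 47. arXiv:1005.1476.

Ruckdeschel, P. and Rieder, H. (2004). Optimal influence curves for general loss functions. *Statist. Decisions* 22.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72.

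Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43.
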